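# INDIRECT REGRESSION ON COMPACT ABELIAN GROUPS WITH A DEGENERATE DESIGN: THE CONDITIONS OF KOLMOGOROV AND SZEGŐ

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with a convolution operator on a compact Abelian group, the minimax rate over inputs with a given spectral envelope is known when the design density $f$ is bounded away from zero and infinity. We ask which designs retain this rate for every envelope. The design is known, the errors have finite variance and finite Fisher information, the kernel is square integrable and injective, and the group is infinite and metrizable. Integrability of $1/f$ is always sufficient, and a lower bound in terms of prediction errors shows that integrability of $\log f$ is always necessary. The first condition is necessary for all kernels if and only if the group is totally disconnected. The second is sufficient for some kernel if and only if the group has finitely many components. For the kernel with Fourier coefficients $\exp(-a|k|^r)$ on the $d$-dimensional torus, the first condition is the exact one if and only if $r<1$, and the second if and only if $r\ge\min(d,2)$. The latter case includes the heat kernel in every dimension.

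*Key words and phrases:* Indirect regression, degenerate design, minimax lower bound, compact Abelian group, prediction theory, backward heat equation.

## 1. Introduction and preliminaries

This paper concerns the influence of the design on the recovery of a function from noisy values of a convolution. Let $\mathbb G$ be an infinite compact metrizable Abelian group with Haar probability measure $\mu$ and character group $\Gamma$. Examples are the torus $\mathbb T^d$, the $p$-adic integers and the solenoids. We write $\tilde p(\gamma)=\int p\bar\gamma\,d\mu$, and $\|\cdot\|$ for the norm of $L^2(\mu)$. The data are $n$ independent copies of $(Y,Z)$, where

$$Y=(w*\theta)(Z)+E. \tag{1.1}$$

The following assumptions hold throughout.

- The *kernel* $w\in L^2(\mu)$ is real and known, and $\rho:=|\tilde w|^2>0$ on $\Gamma$.
- The error $E$ is independent of $Z$. It has mean $0$, finite variance $\sigma^2$, and an absolutely continuous density with finite Fisher information $\mathcal I$.
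- The *design* $Q$, that is the law of $Z$, is known but otherwise arbitrary. Its absolutely continuous part has density $f$, and we set $f=0$ on a $\mu$-null set carrying the singular part.

An *envelope* is a square summable function $\ell\ge0$ on $\Gamma$, not identically zero, with $\ell(\bar\gamma)=\ell(\gamma)$. It determines the class $\Theta(\ell)$ of real $\theta$ with $|\tilde\theta|\le\ell$. For such $\theta$ the output $w*\theta$ has an absolutely convergent Fourier series, with coefficients bounded by $b:=|\tilde w|\ell$. Put

$$R_n:=\inf_{\hat\theta}\sup_{\theta\in\Theta(\ell)}\boldsymbol E\|\hat\theta-\theta\|^2,\qquad \psi_n:=\sum_{\gamma\in\Gamma}\min\Big\{\ell^2(\gamma),\frac1{n\rho(\gamma)}\Big\}. \tag{1.2}$$

Van Rooij and Ruymgaart (2001, Theorem 3.4) show that $R_n$ is of order $\psi_n$ if $Q$ has a density bounded away from zero and infinity, under some compatibility conditions on $\ell$ and $\rho$. Their assumption on the design forces the group to be compact. That much cannot be avoided.

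*Example 1.1.* Suppose for a moment that $\mathbb G$ is locally compact but not compact, with $w\in L^1\cap L^2$. Let $\theta$ have Fourier–Plancherel transform $\ell$. All functions $\pm\theta(\cdot-x)$ belong to $\Theta(\ell)$. Since $w*\theta$ vanishes at infinity, the total variation distance $\delta_x$ between the two laws of the sample tends to $0$ as $x\to\infty$. By the parallelogram law the average of the two risks is at least $(1-\delta_x)\|\theta\|^2$. Hence, for any design and any $n$, no estimator has smaller maximal risk than $\hat\theta=0$.

Our purpose is to find out how far the assumption can be relaxed on a compact group. Let

$$\mathcal D(w):=\{Q: R_n=O(\psi_n)\text{ for every envelope }\ell\}. \tag{1.3}$$

No design gives a faster rate than $\psi_n$ (Theorem 2.2). We compare $\mathcal D(w)$ with the classes

$$\mathcal K:=\Big\{Q:\int\frac{d\mu}f<\infty\Big\},\qquad \mathcal S:=\Big\{Q:\int\log f\,d\mu>-\infty\Big\}. \tag{1.4}$$

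If $Q$ is read as the spectral measure of a stationary process indexed by $\Gamma$, these are the interpolation condition of Kolmogorov (1941) and the extrapolation condition of Szegő (see Grenander and Szegő (1958)). We shall prove that

$$\mathcal K\subset\mathcal D(w)\subset\mathcal S\qquad\text{for every kernel }w. \tag{1.5}$$

Whether the extremes are reached depends on the topology of the group. The first inclusion is an equality for all kernels exactly when $\mathbb G$ is totally disconnected. The second is an equality for some kernel exactly when $\mathbb G$ has finitely many connected components. On $\mathbb T^d$, with $\tilde w(k)=\exp(-a|k|^r)$ and $a,r>0$, we obtain

$$\begin{cases}\mathcal D(w)=\mathcal K,& r<1,\\ \mathcal K\subsetneq\mathcal D(w)\subsetneq\mathcal S,& 1\le r<\min(d,2),\\ \mathcal D(w)=\mathcal S,& r\ge\min(d,2).\end{cases} \tag{1.6}$$

Thus for $d\ge2$ the heat kernel, $r=2$, is exactly the borderline case. For this kernel a design density proportional to $\exp(-|x|^{-\alpha})$ on $[-\pi,\pi]^d$ belongs to $\mathcal D(w)$ if and only if $\alpha<d$, although it has a zero of infinite order.

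In direct regression with a positive design density, the integral of $1/f$ is familiar from the sharp constant for Sobolev classes; see Golubev and Nussbaum (1990) and Efromovich (1996). Design densities with isolated zeros of prescribed order are studied by Gaïffas (2005) and Antoniadis *et al.* (2014), and for mildly ill-posed inverse problems by Pensky (2013). Blanchard and Mücke (2018) admit general designs, but their smoothness classes are defined through the design. Pathak *et al.* (2024) express the minimax risk over ellipsoids as a matrix variational problem. We know of no earlier characterization of the designs that preserve the rate in (1.1), and of no earlier appearance of Szegő's condition in this role.

The tools borrowed from prediction theory are classical, and their extension to connected groups is due to Helson and Lowdenslager (1958). The inclusion $\mathcal K\subset\mathcal D(w)$ needs only the variance computation of van Rooij and Ruymgaart (2001). Outside $\mathcal K$, however, weighting by $1/f$ has infinite variance when $f>0$, and a different preconditioning is required. This is described in Section 2, together with the lower bound. Section 3 applies both to general groups and to the torus. The examples in Section 4 complete (1.6) and treat some individual smoothness classes.

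Unknown designs and data-driven cut-offs are not considered. We also do not identify $\mathcal D(w)$ in the middle case of (1.6). Below, $c$ and $C$ are generic positive constants, and $\mathcal P(\Lambda)$ is the space of trigonometric polynomials with spectrum in $\Lambda\subset\Gamma$.

## 2. Upper and lower bounds for general designs

We start with the estimators. Suppose that there are functions $g_\gamma$, $\gamma\in\Gamma$, and a number $V<\infty$ such that

$$\int\frac{|g_\gamma|^2}{f}\,d\mu\le V,\qquad \tilde g_\gamma(\gamma)=1, \tag{2.1}$$

where $0/0=0$. By the Cauchy–Schwarz inequality $g_\gamma$ is integrable and $|\tilde g_\gamma|\le\sqrt V$. Define a matrix $T$ with zero diagonal by

$$T(\gamma,\chi):=\overline{\tilde g_\gamma(\chi)}\,\frac{\tilde w(\chi)}{\tilde w(\gamma)},\qquad \chi\ne\gamma. \tag{2.2}$$

Let $|T|$ be the matrix of absolute values, and assume that, in the operator norm on square summable sequences,

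$$N:=\sum_{m\ge0}\big\||T|^m\big\|<\infty. \tag{2.3}$$

Omitting the observations with $f(Z_i)=0$, put

$$\hat q(\gamma):=\frac1{n\tilde w(\gamma)}\sum_{i=1}^n\frac{Y_i\,\overline{g_\gamma(Z_i)}}{f(Z_i)}. \tag{2.4}$$

For finite $\Lambda$ let $T_\Lambda$ be the restriction of $T$ to $\Lambda\times\Lambda$. The estimator $\hat\theta_\Lambda$ is the real part of the polynomial in $\mathcal P(\Lambda)$ with coefficients $(I+T_\Lambda)^{-1}(\hat q|_\Lambda)$.

THEOREM 2.1. *Under* (2.1) *and* (2.3) *we have, for every finite $\Lambda$ and every real $\theta\in L^2(\mu)$,*

$$\boldsymbol E\|\hat\theta_\Lambda-\theta\|^2\le \frac{N^2V(\sigma^2+\|w\|^2\|\theta\|^2)}{n}\sum_{\gamma\in\Lambda}\frac1{\rho(\gamma)}+(1+N^4)\sum_{\gamma\notin\Lambda}|\tilde\theta(\gamma)|^2. \tag{2.5}$$

*In particular $Q\in\mathcal D(w)$.*

PROOF. Integrating the Fourier series of $w*\theta$ term by term gives $\boldsymbol E\hat q=(I+T)\tilde\theta$. Since $|w*\theta|\le\|w\|\|\theta\|$, the variance of $\hat q(\gamma)$ is at most $V(\sigma^2+\|w\|^2\|\theta\|^2)/(n\rho(\gamma))$. Before taking the real part, which can only reduce the loss, the error of the coefficients on $\Lambda$ is

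$$(I+T_\Lambda)^{-1}\big\{\hat q-\boldsymbol E\hat q+T(\tilde\theta\mathbf 1_{\Lambda^c})\big\}\big|_\Lambda .$$

Both $T$ and $(I+T_\Lambda)^{-1}$ have norm at most $N$, the latter by the Neumann series. This gives (2.5). For the last assertion take $\Lambda=\{nb^2\ge1\}$. ∎

Functions $g_\gamma$ can be found by duality. Suppose that $\gamma\in\Lambda$ and

$$|\tilde p(\gamma)|^2\le V\int|p|^2f\,d\mu,\qquad p\in\mathcal P(\Lambda). \tag{2.6}$$

Then $\tilde p(\gamma)=\int p\bar uf\,d\mu$ on $\mathcal P(\Lambda)$ for some $u$ with $\int|u|^2f\,d\mu\le V$. The function $g_\gamma=uf$ satisfies (2.1), and $\tilde g_\gamma=0$ on $\Lambda\setminus\{\gamma\}$.

For the lower bound we need some notation. Let $0<t\le\frac12$, $Q_t:=Q+t\mu$, and, for finite $\Lambda\ni\gamma$,

$$s_t(\gamma,\Lambda):=\min\Big\{\int|p|^2dQ_t:\ p\in\mathcal P(\Lambda),\ \tilde p(\gamma)=1\Big\},\qquad H(t):=\int\frac{d\mu}{f+t}. \tag{2.7}$$

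So $s_t(\gamma,\Lambda)$ is the squared error in predicting $\gamma$ from the other members of $\Lambda$. It lies in $[t,1+t]$, decreases as $\Lambda$ grows, and is unchanged when $\gamma$ and $\Lambda$ are multiplied by the same character. The Gram determinant of $F=\{\gamma_1,\dots,\gamma_m\}$ in $L^2(Q_t)$ is

$$\Delta_t(F)=\prod_{j=1}^m s_t(\gamma_j,\{\gamma_1,\dots,\gamma_j\}), \tag{2.8}$$

whatever the enumeration. A Følner sequence consists of finite sets $F$ along which $|F\cap\chi F|/|F|\to1$ for each $\chi\in\Gamma$. Every countable Abelian group has one; in $\mathbb Z^d$ growing cubes will do.

The following lemma contains Kolmogorov's formula and one half of Szegő's limit theorem. We give the proofs to cover general groups and singular parts.

LEMMA 2.1. (i) *The infimum of $s_t(\gamma,\Lambda)$ over finite $\Lambda\ni\gamma$ is $1/H(t)$.*

(ii) *If $\Delta_t(F)\ge c^{|F|}$ for all $t$ and all $F$ in a Følner sequence, with a fixed $c>0$, then $Q\in\mathcal S$.*

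PROOF. (i) We may take $\gamma=1$. Call the infimum $s$. The Cauchy–Schwarz inequality gives $s\ge1/H(t)$. Let $u$ be the component of $1$ orthogonal in $L^2(Q_t)$ to all other characters. Then $\int|u|^2dQ_t=s$, and the measures $uQ_t$ and $s\mu$ have the same Fourier coefficients. Hence $u(f+t)=s$ almost everywhere with respect to $\mu$, and $s\ge s^2H(t)$.

(ii) Let $h$ be a strictly positive trigonometric polynomial and $m=|F|$. Let $A$ and $B$ be the Gram matrices of $F$ for $Q_t$ and $h\mu$. The eigenvalues of $B$ are $\int|p_j|^2h\,d\mu$ for an orthonormal basis $(p_j)$ of $\mathcal P(F)$, and $\sum_j|p_j|^2=m$. Jensen's inequality therefore gives $\log\det B\ge m\int\log h\,d\mu$. By the inequality of the arithmetic and geometric means,

$$c\exp\int\log h\,d\mu\le\frac{\operatorname{tr}AB}{m}=\sum_\chi\frac{|F\cap\chi F|}{m}\,\tilde h(\chi)\int\chi\,dQ_t.$$

Passing to the limit in $F$ and then in $t$, we obtain $c\exp\int\log h\,d\mu\le\int h\,dQ$. By the theorems of Stone–Weierstrass and Lusin this extends to Borel functions $h$ bounded away from zero and infinity. Take $h=\delta$ on the null set carrying the singular part and $h=\max\{\delta,1/(f+\delta)\}$ elsewhere. Then $\int h\,dQ\le1+\delta$, so that $\int\log(f+\delta)\,d\mu\ge\log\{c/(1+\delta)\}$. Now let $\delta\downarrow0$. ∎

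THEOREM 2.2. *Let*

$$\lambda_n(\gamma):=\inf\Big\{n\int|p|^2dQ+\sum_\chi\frac{|\tilde p(\chi)|^2}{b^2(\chi)}:\ p\in\mathcal P(\Gamma),\ \tilde p(\gamma)=1\Big\},$$

*which is infinite if $b(\gamma)=0$. With a constant $c>0$ depending only on $\mathcal I$,*

$$R_n\ge c\sum_{\gamma\in\Gamma}\frac1{\rho(\gamma)\lambda_n(\gamma)}\ge\frac c2\,\psi_n. \tag{2.9}$$

*Moreover, if $\Lambda$ is finite and*

$$nb^2\ge16H(t)\log(1/t)\quad\text{on }\Lambda, \tag{2.10}$$

*then*

$$R_n\ge\frac cn\sum_{\gamma\in\Lambda}\frac1{\rho(\gamma)s_t(\gamma,\Lambda)}. \tag{2.11}$$

PROOF. Let $\Lambda\subset\{b>0\}$ be finite and closed under conjugation; for (2.11) this is no restriction. Form a real orthonormal basis $(\phi_i)$ of $\mathcal P(\Lambda)$ from the real characters and the functions $\sqrt2\operatorname{Re}\gamma$, $\sqrt2\operatorname{Im}\gamma$. Let $b_i,\rho_i$ be the corresponding values of $b,\rho$. If $|\xi_i|\le b_i$ for all $i$, then $\sum\xi_i\phi_i=w*\theta$ for some $\theta\in\Theta(\ell)$. Any estimator of $\theta$ induces an estimator $\hat\xi$, and its loss is at least $\sum(\hat\xi_i-\xi_i)^2/\rho_i$.

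The information matrix of the sample is $n\mathcal IG$, where $G_{ij}=\int\phi_i\phi_j\,dQ$. We use the multivariate van Trees inequality (Gill and Levit (1995), Gassiat and Stoltz (2024)). For a compactly supported $C^1$ prior density with finite information matrix $J$, it states that the mean square error matrix dominates $(n\mathcal IG+J)^{-1}$. Hence

$$R_n\ge\operatorname{tr}\big\{\operatorname{diag}(1/\rho_i)\,(n\mathcal IG+J)^{-1}\big\}. \tag{2.12}$$

Let $\varphi(u)$ equal $1$ for $|u|\le\frac12$, $\cos^2\pi(|u|-\frac12)$ for $\frac12<|u|<1$, and $0$ otherwise. This function is log-concave, and $-(\log\varphi)''=2\pi^2/\varphi$ on the middle range. Take a prior density proportional to

$$\exp(-\tfrac12\xi^{\top}A\xi)\prod_i\varphi(\xi_i/b_i),$$

where $A$ is zero or positive definite. Its gradient is Lipschitz, so $J$ is the expected Hessian of minus its logarithm:

$$J=A+\operatorname{diag}(\epsilon_i/b_i^2),\qquad \epsilon_i:=-\boldsymbol E(\log\varphi)''(\xi_i/b_i).$$

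If $A=0$, then $\epsilon_i\le2\pi^2$. We evaluate the resulting trace in the basis of characters, using that the $i$-th diagonal entry of the inverse of a positive definite matrix $M$ is $1/\min\{x^*Mx:x_i=1\}$. Letting $\Lambda$ increase to $\{b>0\}$ gives the first inequality in (2.9). The choice $p=\gamma$ gives the second.

For (2.11) take $A=n(G+tI)$. A real polynomial with $\xi_i=1$ has $|\tilde p(\gamma)|^2\ge\frac12$ at the corresponding character. So Lemma 2.1(i) gives $(A^{-1})_{ii}\le2H(t)/n$.

The marginal prior density of $\xi_i/b_i$ is proportional to $\varphi(u)e^{-u^2/(2v)}h(u)$, where $v=(A^{-1})_{ii}/b_i^2$. Here $h(u)$ is the conditional expectation of $\prod_{j\ne i}\varphi(\xi_j/b_j)$ given $\xi_i=b_iu$, under the law $\mathcal N(0,A^{-1})$. The function $h$ is even. It is also log-concave, because marginals of log-concave functions are log-concave (Prékopa (1973)). It therefore decreases in $|u|$, and

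$$\epsilon_i\le2\pi^2\,\frac{\int_{1/2}^1e^{-u^2/(2v)}du}{\int_0^{1/2}e^{-u^2/(2v)}du}\le2\pi^2e^{-1/(8v)}\le2\pi^2t,$$

by (2.10). Since $H(t)\ge1/(1+t)$, condition (2.10) also gives $b_i^{-2}\le n$. Thus $n\mathcal IG+J\le(\mathcal I+1+2\pi^2)\,n(G+tI)$, and (2.12) yields (2.11). ∎

The lower bound leads to a necessary condition in which the envelope no longer appears. For finite nonempty $\Lambda$ put

$$U(\Lambda):=\sum_{\gamma\in\Lambda}\frac1{\rho(\gamma)},\qquad \kappa_t(\Lambda):=\frac1{U(\Lambda)}\sum_{\gamma\in\Lambda}\frac1{\rho(\gamma)s_t(\gamma,\Lambda)}. \tag{2.13}$$

THEOREM 2.3. *If $Q\in\mathcal D(w)$, then $\sup_{t,\Lambda}\kappa_t(\Lambda)<\infty$.*

PROOF. Suppose that the supremum is infinite. For a fixed finite set $\Lambda'$ the ratio $U(\Lambda'\cup\Lambda\cup\bar\Lambda)/U(\Lambda)$ is bounded in $\Lambda$, because $U(\Lambda)\ge1/\max\rho$. Also, $U\kappa_t$ increases with the set. We can therefore find finite sets $\Lambda_1\subset\Lambda_2\subset\cdots$, closed under conjugation, and numbers $t_i$ with $\kappa_{t_i}(\Lambda_i)\ge i$.

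Let $\ell$ equal $\delta_i>0$ on $\Lambda_i\setminus\Lambda_{i-1}$, where $\Lambda_0=\emptyset$, and $0$ elsewhere. Choose $\delta_1,n_1,\delta_2,n_2,\dots$ in turn. Take $n_i>n_{i-1}$ so large that (2.10) holds on $\Lambda_i$ with $t=t_i$. Take all later $\delta_j$ so small that $\sum_{\gamma\notin\Lambda_i}\ell^2(\gamma)\le U(\Lambda_i)/n_i$. Then $\psi_{n_i}\le2U(\Lambda_i)/n_i$, whereas $R_{n_i}\ge c\,i\,U(\Lambda_i)/n_i$ by (2.11). So $Q\notin\mathcal D(w)$. ∎

## 3. Application to compact groups and to the torus

THEOREM 3.1. *For every kernel, $\mathcal K\subset\mathcal D(w)\subset\mathcal S$.*

PROOF. If $Q\in\mathcal K$, Theorem 2.1 applies with $g_\gamma=\gamma$ and $T=0$.

Now let $Q\in\mathcal D(w)$, so that $\kappa_t(\Lambda)\le C$ for all $t$ and $\Lambda$. Enumerate a finite set $F=\{\gamma_1,\dots,\gamma_m\}$ so that $\rho_j:=\rho(\gamma_j)$ is nonincreasing, and let $s_j$ be the factors in (2.8). Applying the bound to initial segments of $F$, and using the monotonicity of $s_t$, we get

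$$X_i:=\sum_{j\le i}\frac{1/s_j-C}{\rho_j}\le0,\qquad i=1,\dots,m.$$

With $\rho_{m+1}=0$, summation by parts gives

$$\sum_{j\le m}(1/s_j-C)=\sum_{i\le m}(\rho_i-\rho_{i+1})X_i\le0.$$

The geometric mean of the $1/s_j$ is thus at most $C$, that is, $\Delta_t(F)\ge C^{-m}$. Lemma 2.1(ii) completes the proof. ∎

We recall some facts on duality from Hewitt and Ross (1963, Section 24). Let $\mathbb G_0$ be the component of the identity and $\Gamma_0$ the torsion subgroup of $\Gamma$. Then $\mathbb G/\mathbb G_0$ has character group $\Gamma_0$, and $\mathbb G_0$ has character group $\Gamma/\Gamma_0$. In particular $\mathbb G$ is totally disconnected if and only if $\Gamma=\Gamma_0$.

THEOREM 3.2. *The equality $\mathcal D(w)=\mathcal K$ holds for all kernels if and only if $\mathbb G$ is totally disconnected.*

PROOF. If $\Gamma=\Gamma_0$, every finite set lies in a finite subgroup $\Lambda$. For a subgroup, $s_t(\gamma,\Lambda)$ does not depend on $\gamma\in\Lambda$, so $\kappa_t(\Lambda)=1/s_t(1,\Lambda)$. By Lemma 2.1(i) and Theorem 2.3, $Q\in\mathcal D(w)$ implies that $H(t)$ is bounded, which means $Q\in\mathcal K$.

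Otherwise there are a character $\chi$ of infinite order and a homomorphism $h:\Gamma\to\mathbb R$ with $h(\chi)=1$. Since $\chi$ is uniformly distributed on the circle, the design with density $f=|1-\chi|^2/2$ is not in $\mathcal K$. Let $\tilde w(\gamma)=a(\gamma)4^{-|h(\gamma)|}$. Here $a>0$ is invariant under conjugation, constant on the cosets of the group generated by $\chi$, and summable over these cosets. Take $g_\gamma=\gamma(1-\chi)$ if $h(\gamma)\ge0$, and $g_\gamma=\gamma(1-\bar\chi)$ otherwise. Then (2.1) holds with $V=2$. The matrix $|T|$ is dominated by a quarter of the sum of two shifts, so its norm is at most $\frac12$ and Theorem 2.1 applies. ∎

To go further we use the following consequence of the theorem of Helson and Lowdenslager (1958); see also Rudin (1962, Section 8.3). Let $\mathbb G$ be connected, let $h:\Gamma\to\mathbb R$ be a homomorphism, and let $p$ be a polynomial with spectrum in $\{\gamma\}\cup\{h<h(\gamma)\}$. Then, for integrable $u\ge0$,

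$$\int|p|^2u\,d\mu\ge|\tilde p(\gamma)|^2\exp\int\log u\,d\mu. \tag{3.1}$$

Suppose next that $\mathbb G$ has $m<\infty$ components and that $p$ has spectrum in $\gamma\Gamma_0\cup\{h<h(\gamma)\}$. The polynomial $p(x+\cdot)$ on $\mathbb G_0$ has leading coefficient $\sum_{\chi\in\gamma\Gamma_0}\tilde p(\chi)\chi(x)$, whose modulus is at least $|\tilde p(\gamma)|$ for some $x$. Applying (3.1) on that component gives, for $0\le u\le1$,

$$\int|p|^2u\,d\mu\ge\frac{|\tilde p(\gamma)|^2}m\exp\Big(m\int\log u\,d\mu\Big). \tag{3.2}$$

THEOREM 3.3. *There is a kernel with $\mathcal D(w)=\mathcal S$ if and only if $\mathbb G$ has finitely many components.*

PROOF. If $\mathbb G/\mathbb G_0$ is infinite, its Haar measure has no atoms. It therefore carries a density $f$ with $\log f$ integrable and $1/f$ not integrable. Lift $f$ to $\mathbb G$. The first part of the preceding proof, applied to the finite subgroups of $\Gamma_0$, shows that this design lies in no $\mathcal D(w)$.

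Now let $|\Gamma_0|=m<\infty$. Embed $\Gamma/\Gamma_0$ in a rational vector space and declare a basis of that space orthonormal. This gives a homomorphism $\iota$ from $\Gamma$ to an inner product space, with kernel $\Gamma_0$, that maps finitely generated subgroups onto discrete lattices. Choose finitely generated subgroups $\Gamma_0\subset\Gamma_1\subset\cdots$ with union $\Gamma$. Let $i(\gamma)$ be the least $i$ with $\gamma\in\Gamma_i$, and define the height

$$\tau(\gamma):=i(\gamma)+|\iota\gamma|.$$

It is invariant under conjugation, and only finitely many characters lie below any given height. We claim that for $Q\in\mathcal S$ inequality (2.6) holds with

$$\Lambda=\{\tau\le\tau(\gamma)\},\qquad V=4m\exp\Big(-2m\int\log\min(1,f)\,d\mu\Big). \tag{3.3}$$

If $i(\gamma)=0$, then $\Lambda=\Gamma_0$ and (3.2) applies directly. Let $i=i(\gamma)\ge1$. The character $\gamma$ is nontrivial on the annihilator of $\Gamma_{i-1}$, which therefore contains a point $x$ with $|\gamma(x)-1|\ge1$. For $p\in\mathcal P(\Lambda)$ put $p_1=p(\cdot+x)-p$. Then $|\tilde p_1(\gamma)|\ge|\tilde p(\gamma)|$, and the spectrum of $p_1$ avoids $\Gamma_{i-1}$.

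Every $\chi$ in that spectrum thus has $|\iota\chi|\le|\iota\gamma|$. Hence either $\chi\in\gamma\Gamma_0$ or $\langle\iota\chi,\iota\gamma\rangle<|\iota\gamma|^2$. We may apply (3.2) to $p_1$ with $u=\min\{1,f,f(\cdot+x)\}$. Since $\int|p_1|^2u\,d\mu\le4\int|p|^2f\,d\mu$, the claim follows.

Let $S_1,S_2,\dots$ be the level sets of $\tau$ in increasing order. Put $\tilde w=a_j$ on $S_j$, where $a_1=1$ and $a_j=2^{-j}a_{j-1}/|S_1\cup\dots\cup S_j|$. This kernel does not depend on $Q$. With the $g_\gamma$ supplied by (2.6) and (3.3), $T(\gamma,\chi)$ vanishes unless $\tau(\chi)>\tau(\gamma)$.

Let $T_j$ be the part of $|T|$ with columns in $S_j$. Its Hilbert–Schmidt norm is at most $2^{-j}\sqrt V$, and $T_iT_j=0$ unless $i<j$. Consequently $N\le\prod_j(1+2^{-j}\sqrt V)<\infty$, and Theorem 2.1 gives $Q\in\mathcal D(w)$. ∎

The kernel just constructed was tailored to the proof. We turn to standard kernels on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$, with characters $e_k(x)=e^{i\langle k,x\rangle}$:

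$$\tilde w(k)=\exp(-a|k|^r),\qquad k\in\mathbb Z^d,\quad a,r>0. \tag{3.4}$$

The constant $V$ may be arbitrarily large and $a$ arbitrarily small, so the norm of $|T|$ need not be small. What secures (2.3) for $r\ge2$ is a property of lattice paths.

Call $k_0,\dots,k_m\in\mathbb Z^d$ an *outward path* if each step $j_i=k_i-k_{i-1}$ is nonzero and satisfies $\langle j_i,k_{i-1}\rangle\ge0$. Its *gain* is

$$|k_m|^2-|k_0|^2=\sum_{i=1}^m\big(|j_i|^2+2\langle j_i,k_{i-1}\rangle\big). \tag{3.5}$$

LEMMA 3.1. *The least gain $\omega(m)$ of an outward path of $m$ steps, over all starting points, satisfies $\omega(m)/m\to\infty$.*

PROOF. Let $\omega_e(m)$ be the least gain among paths whose steps span a space of dimension at most $e$. We show by induction on $e$ that $\omega_e(m)/m\to\infty$, starting from $\omega_0(m)=\infty$.

Fix $L>0$ and choose $m_0$ with $\omega_{e-1}(m_0)>Lm_0$. Take a path whose steps span a space $\Pi$ of dimension at most $e$, and cut it into blocks of $m_0$ steps. Call a block cheap if its gain is at most $Lm_0$. By the choice of $m_0$, the steps of a cheap block span $\Pi$.

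If a cheap block starts at $k_i$, then (3.5) shows that each of its steps $j$ has $|j|^2\le Lm_0$ and $|\langle j,k_i\rangle|\le Lm_0(1+m_0)$. There are only finitely many sets of such steps. So the orthogonal projection $k_i'$ of $k_i$ on $\Pi$ satisfies $|k_i'|^2\le C_0$, with $C_0$ depending only on $L$, $m_0$ and $d$. On the other hand all steps of the path lie in $\Pi$, so that

$$|k_i'|^2\ge|k_i'|^2-|k_0'|^2=|k_i|^2-|k_0|^2\ge i.$$

Only blocks starting at an index $i\le C_0$ can therefore be cheap. Hence $\omega_e(m)\ge L(m-C_0-2m_0)$, and $L$ was arbitrary. ∎

THEOREM 3.4. *For the kernel* (3.4) *with $r\ge\min(d,2)$ we have $\mathcal D(w)=\mathcal S$.*

PROOF. By Theorem 3.1 it suffices to verify (2.1) and (2.3) for $Q\in\mathcal S$.

First let $r\ge2$. Apply (3.1) with $h=\langle\cdot,k\rangle$ and $u=f$. Through (2.6) we obtain functions $g_k$ with $V=\exp(-\int\log f\,d\mu)$ and $\tilde g_k(k+j)=0$ whenever $\langle j,k\rangle<0$. So $T(k,k')$ vanishes unless $k,k'$ is an outward path. In that case $|k'|^r-|k|^r\ge|k'|^2-|k|^2$, and

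$$|T(k,k')|\le\sqrt V\exp\{-a(|k'|^2-|k|^2)\}.$$

The entries of $|T|^m$ are sums over outward paths. The gain of such a path is at least $\frac12\omega(m)+\frac12\sum|j_i|^2$. Thus $|T|^m$ is dominated entrywise by $V^{m/2}e^{-a\omega(m)/2}$ times the $m$-th power of convolution with $e^{-a|j|^2/2}$, and

$$\big\||T|^m\big\|\le\Big(\sqrt V\sum_{j\in\mathbb Z^d}e^{-a|j|^2/2}\Big)^me^{-a\omega(m)/2}.$$

This is summable by Lemma 3.1.

Now let $d=1$ and $r\ge1$. Here we use a construction from prediction theory; compare Nakazi (1984). Let $D$ be the outer function in the Hardy space $H^2$ with $|D|^2=f$ on the circle. Write $1/D=\sum d_jz^j$ in the unit disc, and put $g=D\sum_{j<J}d_jz^j$. Then $g(z)=1+O(z^J)$ at the origin, and

$$\int\frac{|g|^2}f\,d\mu=\sum_{j<J}|d_j|^2=:V_J=e^{o(J)},$$

because the series has radius of convergence at least $1$. Take $g_k=e_kg$ for $k\ge0$ and $g_k=e_k\bar g$ for $k<0$. The norm of $|T|$ is at most $2\sqrt{V_J}\sum_{j\ge J}e^{-aj}$, which is less than $1$ for large $J$. ∎

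Let $B_M=\{k\in\mathbb Z^d:|k|\le M\}$. By Lemma 2.1(i) and translation invariance, there is for each $t$ a number $D_t>0$ such that

$$s_t(k,B_M)\le2/H(t)\qquad\text{whenever }|k|\le M-D_t. \tag{3.6}$$

THEOREM 3.5. *If a kernel on $\mathbb T^d$ satisfies $\log\rho(k)=o(|k|)$ as $|k|\to\infty$, then $\mathcal D(w)=\mathcal K$. This applies in particular to* (3.4) *with $r<1$.*

PROOF. Since $U(B_M)=e^{o(M)}$, for each $t$ there is an $M$ with $U(B_{M-D_t})\ge\frac12U(B_M)$. Then $\kappa_t(B_M)\ge H(t)/4$ by (3.6). For $Q\in\mathcal D(w)$, Theorem 2.3 shows that $H$ is bounded. ∎

## 4. Some examples

The envelope in the proof of Theorem 2.3 depends on the design. The examples below show that failure already occurs for familiar smoothness classes, and the second one settles the middle case of (1.6).

In the first two examples the kernel is (3.4) and

$$\ell(k)=\exp(-a'|k|^r),\qquad a'>0. \tag{4.1}$$

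Put $\vartheta=a'/(a+a')$ and $\Phi(x)=\min(x^\vartheta,x^{\vartheta-1})$. Since $\ell^2=b^{2\vartheta}$, we have

$$n^\vartheta\psi_n=\sum_k\Phi(nb^2(k))\le\sum_k\min\{1,(nb^2(k))^\vartheta\}=O\big((\log n)^{d/r}\big). \tag{4.2}$$

*Example 4.1.* Let $r>1$. We show that $R_n=O(\psi_n)$ for the single envelope (4.1) already implies $Q\in\mathcal S$. For $r=2$ this is the problem of recovering a heat distribution at a positive time from noisy values at a later time. Together with Theorem 3.4 we conclude that in this problem *the rate $\psi_n$ is attainable if and only if $\log f$ is integrable.*

Fix $t$ and a cube $F$, and tile $\mathbb Z^d$ by translates of $F$. Call a tile good if the values of $b^2$ at any two of its points differ by a factor of at least $2/t$. Because $r>1$, for fixed $j\ne0$ we have $\big||k+j|^r-|k|^r\big|\to\infty$ as $k\to\infty$ outside any conic neighbourhood of $j^\perp$. So the good tiles have asymptotic density one.

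Enumerate each good tile by decreasing $b$, and let $s_k\in[t,2]$ be the corresponding factors in (2.8). The polynomial attaining $s_k$ has $\|p\|^2\le2/t$. Using it in the definition of $\lambda_n$ gives $\lambda_n(k)\le ns_k+2/b^2(k)$. Hence, by (2.9),

$$n^\vartheta R_n\ge c\sum_{k\text{ in good tiles}}s_k^{-\vartheta}\,\Phi(ns_kb^2(k)). \tag{4.3}$$

For $0<x\le2$ the sum $\sum_{n\le L}\Phi(nx)/n$ is at most $C\min\{1,(Lx)^\vartheta\}$, and it is at least $\frac12$ if $Lx\ge1$. Multiply the inequality $R_n\le C\psi_n$ by $n^{\vartheta-1}$ and sum over $n\le L$. By (4.2) and (4.3),

$$\sum_{k\text{ in good tiles},\ Ltb^2(k)\ge1}s_k^{-\vartheta}\le C(\log L)^{d/r}.$$

As $L\to\infty$, the ball $\{Ltb^2\ge1\}$ contains $(c+o(1))(\log L)^{d/r}$ points. All but a vanishing fraction of them lie in good tiles inside the ball. Neither $c$ nor $C$ depends on $t$ or $F$. On each good tile the mean of $s_k^{-\vartheta}$ is at least $\Delta_t(F)^{-\vartheta/|F|}$. Therefore $\Delta_t(F)^{1/|F|}$ is bounded away from zero, and Lemma 2.1(ii) applies.

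*Example 4.2.* Let $d\ge2$ and $1\le r<2$. We exhibit one design in $\mathcal D(w)\setminus\mathcal K$ and one in $\mathcal S\setminus\mathcal D(w)$.

The first has density proportional to $\sum_{l=1}^d|1-e^{ix_l}|^{2d}$. This is of order $|x|^{2d}$ at the origin, so $Q\notin\mathcal K$. Given $k$, choose a signed coordinate vector $v$ with $\langle v,k\rangle\ge|k|/\sqrt d$, and put $g_k=e_k(1-e_{Jv})^d$. Since $|1-e_{Jv}|\le J|1-e_v|$, condition (2.1) holds for each $J$. For $m\ge1$,

$$|k+mJv|^r-|k|^r\ge|k+mJv|-|k|\ge J/\sqrt d.$$

The norm of $|T|$ is thus at most $2d\,2^de^{-aJ/\sqrt d}$, which is less than $1$ for large $J$. Hence $Q\in\mathcal D(w)$.

The second design has density proportional to $\exp(-|x_2|^{-1/2})$ on $[-\pi,\pi]^d$, and belongs to $\mathcal S$. For a large integer $M$ let $k=(M,0,\dots,0)$, $m=\lfloor M^{1-r/2}\rfloor$, and

$$p(x)=4^m\binom{2m}m^{-1}e_k(x)\cos^{2m}(x_2/2).$$

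Then $\tilde p(k)=1$ and $|p(x)|^2\le(2m+1)^2e^{-mx_2^2/2}$. Splitting the integral at $|x_2|=m^{-2/5}$ gives

$$\int|p|^2dQ\le Cm^2\exp(-\tfrac12m^{1/5}).$$

Take the envelope (4.1). On the spectrum of $p$ the function $b$ varies by a bounded factor, since $(M^2+m^2)^{r/2}-M^r\le1$. For $n=\lceil\exp(\frac12m^{1/5})/b^2(k)\rceil$ we obtain $\lambda_n(k)\le Cm^2/b^2(k)$. So (2.9) and (4.2) give

$$R_n\ge cm^{-2}\ell^2(k),\qquad \psi_n\le CM^d\exp(-\tfrac12\vartheta m^{1/5})\,\ell^2(k).$$

The ratio $R_n/\psi_n$ tends to infinity with $M$, and $Q\notin\mathcal D(w)$. With Theorems 3.4 and 3.5 this proves (1.6).

*Example 4.3.* Take the kernel (3.4) with $r<1$, and the class of analytic inputs given by $\ell(k)=e^{-|k|}$. Define $M$ by $n\exp(-2M-2aM^r)=1$. Comparison with integrals gives $U(B_M)\asymp M^{d-r}e^{2aM^r}$ and $\psi_n\le CU(B_M)/n$.

For fixed $t$ there is a $D\ge D_t$ such that (2.10) holds on $B_{M-D}$. By (2.11) and (3.6), $R_n\ge cH(t)U(B_{M-2D})/n$. Since $M^r-(M-2D)^r\to0$, letting first $n\to\infty$ and then $t\downarrow0$ yields

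$$\liminf_{n\to\infty}\frac{R_n}{\psi_n}\ge c\int\frac{d\mu}f. \tag{4.4}$$

For this single class, then, the rate $\psi_n$ is attainable if and only if $1/f$ is integrable.

*Example 4.4.* Finally let $|\tilde w(k)|\asymp(1+|k|)^{-\beta}$ and $\ell(k)\asymp(1+|k|)^{-\nu}$, with $\beta,\nu>d/2$. Then $\psi_n\asymp n^{\eta-1}$, where $\eta=(2\beta+d)/(2\beta+2\nu)<1$. For fixed $t$ and large $n$, condition (2.10) holds on $B_M$ with

$$M=c\,\big\{n/(H(t)\log(1/t))\big\}^{1/(2\beta+2\nu)}.$$

By (2.11) and (3.6) we have $R_n\ge cH(t)M^{2\beta+d}/n$, so that

$$\liminf_{n\to\infty}\frac{R_n}{\psi_n}\ge c\sup_{0<t\le1/2}\frac{H(t)^{1-\eta}}{(\log(1/t))^{\eta}}. \tag{4.5}$$

If the usual polynomial rate is attained, $H(t)$ thus grows at most like a power of $\log(1/t)$. Since $\mu\{f\le t\}\le2tH(t)$, it follows that $f^{-\alpha}$ is integrable for every $0<\alpha<1$. Integrability for $\alpha=1$ is sufficient by Theorem 3.1. For a single polynomial envelope our necessary and sufficient conditions therefore differ by a logarithmic factor, and we do not know whether this gap can be closed.
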